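\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Duality gaps in weak optimal transport with unnormalized kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the Kantorovich formula of Chon\'e, Gozlan and Kramarz for unnormalized weak transport, with continuous dual potentials, can be extended. Let the source measure be uniform on the unit ball of $\R^d$, and let $0<\alpha\leq2$ and $p>1$. Consider the costs which satisfy their basic convexity assumption and whose $C^\alpha$ seminorm in the source variable grows at most like the $p$-th power of the mass. We prove that the formula holds for all these costs if and only if $p\leq 1+\alpha/d$. Above this exponent it fails for a jointly continuous cost and two uniform marginals. If $d\geq3$ and $p>1+2/d$, this cost can be a quadratic polynomial in the source variable. For the costs $(\int F(x,y)\,m(dy))^p$, with $F\geq0$ continuous on a product of compact spaces, we characterize both duality and primal attainment through an analogue of Beurling--Carleson sets.
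\end{abstract}
\maketitle

\section*{Introduction}

This paper is about the range of validity of Kantorovich duality for the transport problem with unnormalized kernels, proposed in \cite{CK21} as a model of the labor market and analyzed by Chon\'e, Gozlan and Kramarz in \cite{CGK}.

Throughout, $\X$ and $\Y$ are compact metrizable spaces. We write $\M(\Y)$ for the finite nonnegative Borel measures on $\Y$, with the weak topology, $\PP(\Y)$ for those of mass one, and $|m|=m(\Y)$. We fix $\mu\in\PP(\X)$ and assume, after shrinking $\X$, that $\mu$ has full support.

In weak optimal transport \cite{GRST17}, each point $x$ is assigned a probability measure on $\Y$ and pays a possibly nonlinear cost for it. In the unnormalized problem, the mass of this measure is free. Given $c:\X\times\M(\Y)\to\R$ and $\nu\in\M(\Y)$, one sets
\begin{equation}\label{eq:primal}
\I_c(\mu,\nu)=\inf_{q\in\Q(\mu,\nu)}\int c(x,q^x)\,\mu(dx),
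\end{equation}
where $\Q(\mu,\nu)$ consists of the measurable families $(q^x)_{x\in\X}$ in $\M(\Y)$ with $\int q^x\,\mu(dx)=\nu$. In the economic model, $q^x$ is the workforce of a firm with technology $x$, and $|q^x|$ is the size of the firm. The dual value is
\begin{equation}\label{eq:dual}
\D_c(\mu,\nu)=\sup_{f\in\mathcal C(\Y)}\left\{\int K_cf\,d\mu-\int f\,d\nu\right\},\qquad K_cf(x)=\inf_{m\in\M(\Y)}\left\{\int f\,dm+c(x,m)\right\}.
\end{equation}
By \emph{duality} we always mean the equality $\I_c(\mu,\nu)=\D_c(\mu,\nu)$, with continuous potentials $f$ as in \eqref{eq:dual}.

The basic assumption of \cite{CGK} is that there are continuous functions $a_k$ on $\X$ and $b_k$ on $\X\times\Y$ such that
\begin{equation}\label{eq:A}\tag{A}
c(x,m)=\sup_{k\geq0}\left\{a_k(x)+\int b_k(x,y)\,m(dy)\right\}.
\end{equation}
Let $c'_\infty(x,m)=\lim_{t\to\infty}c(x,tm)/t$. Duality is proved in \cite[Theorem 3.2]{CGK} under \eqref{eq:A} and an abstract approximation property, which is verified there under each of the following conditions:
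\begin{itemize}
\item[(B)] $c'_\infty(x,m)=+\infty$ whenever $m\neq0$;
\item[(C)] $c(\,\cdot\,,m)$ and $c'_\infty(\,\cdot\,,m)$ are continuous for every $m$, and $c'_\infty$ is bounded above on $\X\times\PP(\Y)$.
\end{itemize}
For probability kernels no condition of this kind is needed, since convexity and lower semicontinuity suffice \cite{ABC19,BBP19,BPRS25}.

Conditions (B) and (C) leave out the costs which are superlinear in some directions only. For such costs duality can fail. Let $\X=\Y$ be the closed unit ball $B$ of $\R^d$ with $d\geq3$, let $\mu$ be uniform, and take
\[
c(x,m)=\left(\int|x-y|\,m(dy)\right)^2.
\]
The Cauchy--Schwarz inequality gives $\I_c(\mu,\delta_0)=(d-2)/d$. On the other hand $K_cf(x)=-\infty$ wherever $f(x)<0$, so $\D_c(\mu,\delta_0)=0$. Our aim is to find out when such a gap occurs.

Our first result is a sharp growth threshold (Theorem \ref{thm:threshold}). Let $\mu$ be uniform on $B$, $0<\alpha\leq2$ and $p>1$. Consider the costs satisfying \eqref{eq:A} on $B$ which are defined for all $x\in\R^d$ and obey
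\[
c(x,m)\geq-L(1+|m|),\qquad [c(\,\cdot\,,m)]_{C^\alpha(\R^d)}\leq L(1+|m|^p)
\]
for some $L$. Then duality holds for all these costs and all $\Y$ and $\nu$ if and only if
\[
p\leq 1+\frac{\alpha}{d}.
\]
The positive part includes the endpoint and covers costs which satisfy neither (B) nor (C). In the negative part the cost is jointly continuous and $\nu=\mu$, so the gap is not caused by irregular marginals. If $d\geq3$ and $p>1+2/d$, the cost can be a polynomial of degree two in $x$. In these dimensions, no further smoothness in $x$ moves the threshold beyond $1+2/d$.

Our second result explains this exponent on an arbitrary compact metric space $(\X,\rho)$. Put $s=\alpha/(p-1)$ and call a compact set $E\subset\X$ an \emph{$s$-Carleson set} if
\[
\int\dist(x,E)^{-s}\,\mu(dx)<\infty.
\]
Let $\alpha\leq1$, and consider the costs satisfying \eqref{eq:A} which are $\alpha$-H\"older in $x$ with constant $L(1+|m|^p)$. The approximation property of \cite{CGK} holds for all these costs and all couplings with first marginal $\eta$ if and only if $\eta$ vanishes on the $s$-Carleson sets (Theorem \ref{thm:approx} and Proposition \ref{prop:necessary}). Consequently, duality holds in the whole class exactly when $\int\rho(x,z)^{-s}\mu(dx)=\infty$ for every $z\in\X$ (Theorem \ref{thm:criterion}). For this class, the same condition settles the question left open before \cite[Proposition 2.2]{CGK}: whether the extended functional introduced there is the lower semicontinuous envelope of the original one.

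Our third result, on which the other two rely, concerns the costs
\begin{equation}\label{eq:power}
c(x,m)=\left(\int F(x,y)\,m(dy)\right)^p,\qquad p>1,
\end{equation}
with $F:\X\times\Y\to[0,\infty)$ continuous. The case $F>0$ is covered by \cite[Section 4]{CGK}. Call a compact set $E\subset\Y$ a \emph{Carleson set} if $1/\min_{y\in E}F(\,\cdot\,,y)$ belongs to $L^{p/(p-1)}(\mu)$. Let $C$ be the $\nu$-essential union of the Carleson sets and $O$ the union of their interiors. We prove in Theorem \ref{thm:values} that
\[
\I_c(\mu,\nu)=\I_c(\mu,\nu|_C)\qquad\text{and}\qquad \D_c(\mu,\nu)=\I_c(\mu,\nu|_O),
\]
and deduce necessary and sufficient conditions for duality and for primal attainment. Suppose for instance that $\X=\Y$ and that $F$ vanishes exactly on the diagonal. Then duality holds if and only if $\nu$ charges no Carleson set. The infimum in \eqref{eq:primal} is attained if and only if the singular part of $\nu$ is carried by countably many Carleson sets. In this case, the two properties hold together only when $\nu\ll\mu$.

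Several of our ideas have precedents outside optimal transport. On the circle and for suitable $F$, Carleson sets are the classical Beurling--Carleson sets. The measures which do not charge them appear in the theorem of Korenblum and Roberts on cyclic inner functions \cite{Kor81,Rob85}. Lemma \ref{lem:zero} is a transport counterpart of the Roberts decomposition of such measures, proved by a different method; see Ivrii and Nicolau \cite{IN} for that decomposition with general gauges. The exponent $1+\alpha/d$ is familiar from the Lavrentiev phenomenon for double phase energies \cite{ELM04}, and our condition \eqref{eq:H} is modeled on the comparison conditions for weights used in that subject \cite{BCDM24}. It is also classical that the relaxation of a convex integral functional need not be given by the pointwise recession function \cite{BV88}. This last effect does not by itself create a duality gap: it already occurs when $\Y$ is a point, where duality holds. The gaps studied here come from the constraint on the second marginal.

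Section \ref{sec:prelim} identifies the dual value with a lower semicontinuous envelope. Section \ref{sec:power} treats the costs \eqref{eq:power}. Section \ref{sec:metric} deduces the approximation theorem and the criterion on metric spaces. Section \ref{sec:euclid} contains the Euclidean threshold and the examples with uniform marginals. Two technical lemmas are proved in the Appendix.

\tableofcontents

\section{The dual value and the extended functional}\label{sec:prelim}
In this section we recall the extended functional of \cite{CGK} and place the dual value between its minimum and the primal value.

\subsection{Definitions and notation}
For a kernel $q$ we write $\mu\otimes q$ for the measure $\mu(dx)q^x(dy)$, and
\[
I_c^\mu[q]=I_c^\mu[\mu\otimes q]=\int c(x,q^x)\,\mu(dx).
\]
A minimizer in \eqref{eq:primal} is called a \emph{kernel solution}. Any $\pi\in\M(\X\times\Y)$ can be written as $\eta(dx)\pi^x(dy)$ with $\pi^x\in\PP(\Y)$. If $\eta=N\mu+\eta^s$ is the Lebesgue decomposition of $\eta$, put
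\[
\bar I_c^\mu[\pi]=\int c(x,N(x)\pi^x)\,\mu(dx)+\int c'_\infty(x,\pi^x)\,\eta^s(dx).
\]
Thus $\bar I_c^\mu[\pi]=I_c^\mu[\pi]$ when $\eta\ll\mu$. Let $\overline{\I}_c(\mu,\nu)$ be the infimum of $\bar I_c^\mu$ over all $\pi$ with second marginal $\nu$. The only result of \cite{CGK} that our proofs use is the following one.

\begin{prop}[{\cite[Proposition 2.1]{CGK}}]\label{prop:lsc}
Under \eqref{eq:A}, the functional $\bar I_c^\mu$ is lower semicontinuous on $\M(\X\times\Y)$.
\end{prop}
It is stated there as joint lower semicontinuity in $\pi\in\PP(\X\times\Y)$ and in a scaling factor $\lambda\geq0$ for the mass, which is equivalent.

The next lemma, proved in the Appendix, shows that all our examples satisfy \eqref{eq:A}.
\begin{lem}\label{lem:A}
If $c:\X\times\M(\Y)\to[0,\infty)$ is jointly continuous and convex in its second variable, then it satisfies \eqref{eq:A}.
\end{lem}

\subsection{The dual value as a lower semicontinuous envelope}
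The following lemma uses the Fenchel--Moreau argument of \cite{ABC19,CGK}.
\begin{lem}\label{lem:envelope}
Suppose that $c$ satisfies \eqref{eq:A} and that $c(\,\cdot\,,m)$ is continuous for each $m$. Then $\D_c(\mu,\,\cdot\,)$ is the lower semicontinuous envelope of $\I_c(\mu,\,\cdot\,)$ on $\M(\Y)$, and
\[
\overline{\I}_c(\mu,\nu)\leq\D_c(\mu,\nu)\leq\I_c(\mu,\nu),\qquad \nu\in\M(\Y).
\]
\end{lem}
\proof
The function $\I_c(\mu,\,\cdot\,)$ is convex, finite (take $q^x=\nu$), and bounded below by a continuous affine function. For $f\in\mathcal C(\Y)$ we claim that
\[
\inf_{\nu\in\M(\Y)}\left\{\I_c(\mu,\nu)+\int f\,d\nu\right\}=\int K_cf\,d\mu.
\]
The inequality $\geq$ follows from the definition of $K_c$. By the Lindel\"of property, $K_cf$ is the infimum of countably many continuous functions $c(\,\cdot\,,m_i)+\int f\,dm_i$. Taking for $q^x$ the best of $m_1,\ldots,m_n$ and letting $n\to\infty$ gives the reverse inequality, by monotone convergence. The first assertion now follows from the Fenchel--Moreau theorem in the space of signed measures.

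In particular, there are $\nu_n\to\nu$ and $q_n\in\Q(\mu,\nu_n)$ with $I_c^\mu[q_n]\to\D_c(\mu,\nu)$. A subsequence of $\mu\otimes q_n$ converges to some $\pi$ with second marginal $\nu$, and $\bar I_c^\mu[\pi]\leq\D_c(\mu,\nu)$ by Proposition \ref{prop:lsc}.
\endproof
Under (B) one has $\overline{\I}_c=\I_c$, so the three values agree.

\section{Power costs and Carleson sets}\label{sec:power}
In this section $c$ is given by \eqref{eq:power}, with $F\geq0$ continuous. We first characterize the measures with zero transport cost. We then identify the primal and dual values, and specialize to functions $F$ vanishing on the diagonal.

\subsection{Framework}
Let $p'=p/(p-1)$ and $k_p=\sup_{t\geq0}(t-t^p)$, and abbreviate $J(\nu)=\I_c(\mu,\nu)$.
\begin{defi}
For a nonempty compact set $E\subset\Y$, put
\[
F_E(x)=\min_{y\in E}F(x,y),\qquad \kappa(E)=\int F_E^{-p'}\,d\mu\in(0,\infty].
\]
We call $E$ a \emph{Carleson set} if $\kappa(E)<\infty$. The empty set is also a Carleson set.
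\end{defi}
Compact subsets and finite unions of Carleson sets are Carleson sets. Given $\nu\in\M(\Y)$, we can therefore choose an increasing sequence of Carleson sets whose measures tend to the supremum of $\nu(E)$ over all Carleson sets $E$. Its union $C$ satisfies $\nu(E\setminus C)=0$ for every Carleson set $E$, and is unique up to a $\nu$-null set.

Let $O$ be the union of the interiors, relative to $\Y$, of all Carleson sets. Every compact subset of $O$ is a Carleson set, so $\nu(O\setminus C)=0$.

We will use four elementary inequalities. Adding kernels and applying Minkowski's inequality gives
\begin{equation}\label{eq:sub}
J(\nu+\nu')^{1/p}\leq J(\nu)^{1/p}+J(\nu')^{1/p}.
\end{equation}
Since $(a+b)^p\geq a^p+b^p$, every Borel set $S\subset\Y$ satisfies
\begin{equation}\label{eq:super}
I_c^\mu[q]\geq I_c^\mu[\mathbf 1_Sq]+I_c^\mu[\mathbf 1_{\Y\setminus S}q],\qquad\text{hence}\qquad J(\nu)\geq J(\nu|_S)+J(\nu|_{\Y\setminus S}).
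\end{equation}
If $E$ is a nonempty Carleson set and $A\subset\X$ is Borel, then $F_E(x)q^x(E)\leq\int F(x,y)\,q^x(dy)$ and H\"older's inequality give
\begin{equation}\label{eq:holder}
\int_Aq^x(E)\,\mu(dx)\leq I_c^\mu[q]^{1/p}\left(\int_AF_E^{-p'}\,d\mu\right)^{1/p'}.
\end{equation}
Finally, testing the definition of $K_c$ with the measures $t\delta_y$ gives
\begin{equation}\label{eq:test}
K_cf(x)\leq-k_p\left(\frac{|f(y)|}{F(x,y)}\right)^{p'}\qquad\text{whenever }f(y)<0.
\end{equation}

\subsection{Measures with zero transport cost}
\begin{lem}\label{lem:zero}
A measure $\nu\in\M(\Y)$ satisfies $J(\nu)=0$ if and only if it vanishes on all Carleson sets.
\end{lem}
\proof
If $J(\nu)=0$, then $\nu(E)=0$ for every Carleson set $E$, by \eqref{eq:holder} with $A=\X$.

Suppose now that $J(\nu)=2a>0$. Let $c_n$ be the cost \eqref{eq:power} associated with $F_n=F+1/n$. It satisfies (B), so $\D_{c_n}(\mu,\nu)=\I_{c_n}(\mu,\nu)\geq2a$. Choose a continuous function with dual value at least $a$, let $g_n\geq0$ be its negative part, and put $A_n(x)=\max_yg_n(y)/F_n(x,y)$. By \eqref{eq:test},
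\begin{equation}\label{eq:gn}
\int g_n\,d\nu-k_p\|A_n\|_{L^{p'}(\mu)}^{p'}\geq a,\qquad g_n(y)\leq A_n(x)F_n(x,y).
\end{equation}
Integrating the second inequality in $x$ gives $\|g_n\|_\infty\leq(1+\max F)\|A_n\|_{L^{p'}(\mu)}$. Since $p'>1$, the first inequality then shows that $(A_n)$ is bounded in $L^{p'}(\mu)$, and hence that $(g_n)$ is uniformly bounded.

Along a subsequence, $A_n\to A$ weakly in $L^{p'}(\mu)$ and $g_n\to g$ weakly-$*$ in $L^\infty(\nu)$. We have $\int g\,d\nu\geq a$. Testing the second inequality in \eqref{eq:gn} against bounded nonnegative Borel functions on $\X\times\Y$ gives
\[
g(y)\leq A(x)F(x,y)\qquad\text{for $\mu\otimes\nu$ almost every }(x,y).
\]
Choose $\lambda>0$ and a compact set $E\subset\{g\geq\lambda\}$ with $\nu(E)>0$. Replace $E$ by the support of $\nu|_E$. For $\mu$ almost every $x$, the inequality $A(x)F(x,y)\geq\lambda$ holds for $\nu$ almost every $y\in E$, and therefore, by continuity, for every $y\in E$. Thus $1/F_E\leq A/\lambda\in L^{p'}(\mu)$, and $E$ is a Carleson set charged by $\nu$.
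\endproof

\subsection{The primal and dual values}
\begin{thm}\label{thm:values}
Let $c$ be given by \eqref{eq:power}, with $F\geq0$ continuous, and let $\nu\in\M(\Y)$.
\begin{itemize}
\item[$(i)$] One has $\I_c(\mu,\nu)=\I_c(\mu,\nu|_C)$ and $\D_c(\mu,\nu)=\I_c(\mu,\nu|_O)$.
\item[$(ii)$] Duality holds if and only if $\nu(E)=0$ for every Carleson set $E$ disjoint from $O$. Every nonempty such set satisfies
\[
\I_c(\mu,\nu)-\D_c(\mu,\nu)\geq\frac{\nu(E)^p}{\kappa(E)^{p-1}}.
\]
\item[$(iii)$] A kernel solution exists if and only if there is $r\in\Q(\mu,\nu|_{\Y\setminus C})$ such that $\mu\otimes r$ is concentrated on $\{F=0\}$.
\end{itemize}
\end{thm}
The proof uses the fact that mass sent to a Carleson set at bounded cost cannot concentrate on $\mu$-null sets.
\begin{lem}\label{lem:compact}
Suppose that $\pi_n=\mu\otimes q_n$ converges weakly to $\pi$ and that $M=\sup_nI_c^\mu[q_n]<\infty$. Suppose also that for every $\ep>0$ there is a Carleson set $E$ with $\sup_n\pi_n(\X\times(\Y\setminus E))\leq\ep$. Then $\pi=\mu\otimes q$ for some kernel $q$, and $I_c^\mu[q]\leq\liminf_nI_c^\mu[q_n]$.
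\end{lem}
\proof
For an open set $A\subset\X$, inequality \eqref{eq:holder} gives
\[
\pi(A\times\Y)\leq\liminf_n\pi_n(A\times\Y)\leq\ep+M^{1/p}\left(\int_AF_E^{-p'}\,d\mu\right)^{1/p'},
\]
the last term being absent if $E$ is empty. By outer regularity, the first marginal of $\pi$ gives mass at most $\ep$ to each $\mu$-null set. As $\ep$ is arbitrary, this marginal is absolutely continuous. Proposition \ref{prop:lsc} gives the inequality.
\endproof

\proof[Proof of Theorem \ref{thm:values}]
$(i)$ By Lemma \ref{lem:zero}, $J(\nu|_{\Y\setminus C})=0$. Hence \eqref{eq:sub} and \eqref{eq:super} give $J(\nu)=J(\nu|_C)$.

Let $f\in\mathcal C(\Y)$ satisfy $\int K_cf\,d\mu>-\infty$. By \eqref{eq:test}, the set $\{f\leq-\lambda\}$ is a Carleson set for each $\lambda>0$. It follows that $\{f<0\}\subset O$, so
\[
\int K_cf\,d\mu-\int f\,d\nu\leq\int K_cf\,d\mu-\int_Of\,d\nu\leq J(\nu|_O).
\]
This proves that $\D_c(\mu,\nu)\leq J(\nu|_O)$.

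For the converse, Lemma \ref{lem:envelope} provides kernels $q_n$ such that $I_c^\mu[q_n]\to\D_c(\mu,\nu)$ and $\mu\otimes q_n\to\pi$, where $\pi$ has second marginal $\nu$. Choose nonnegative continuous functions $\chi_j$ on $\Y$, with compact support in $O$, which increase to $\mathbf 1_O$. For fixed $j$, Lemma \ref{lem:compact} applies to the kernels $\chi_jq_n$. Hence $\chi_j\pi$ has an absolutely continuous first marginal, and $I_c^\mu[\chi_j\pi]\leq\D_c(\mu,\nu)$. Letting $j\to\infty$ shows that $\mathbf 1_O\pi=\mu\otimes q$ with $q\in\Q(\mu,\nu|_O)$. By monotone convergence, $I_c^\mu[q]\leq\D_c(\mu,\nu)$.

$(ii)$ By $(i)$ and \eqref{eq:super}, the gap is at least $J(\nu|_{\Y\setminus O})$, and \eqref{eq:holder} gives the stated bound. Conversely, $E\setminus O$ is a Carleson set whenever $E$ is one. If $\nu$ vanishes on all these sets, then $\nu|_C=\nu|_O$, and duality follows from $(i)$.

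$(iii)$ Let $q$ be a kernel solution. By \eqref{eq:super},
\[
J(\nu)=I_c^\mu[q]\geq J(\nu|_C)+I_c^\mu[\mathbf 1_{\Y\setminus C}q].
\]
So $r=\mathbf 1_{\Y\setminus C}q$ has zero cost, as required. Conversely, Lemma \ref{lem:compact}, applied to a convergent minimizing sequence, shows that $J(\nu|_C)$ is attained at some kernel $q$. If $r$ is as in the statement, then $q+r\in\Q(\mu,\nu)$ has cost $J(\nu|_C)=J(\nu)$.
\endproof

\subsection{Costs vanishing on the diagonal}
\begin{cor}\label{cor:diagonal}
Suppose that $\X=\Y$ and that $F(x,y)=0$ if and only if $x=y$. For every $\nu\in\PP(\X)$, one has $\D_c(\mu,\nu)=0$, and:
\begin{itemize}
\item[$(i)$] duality holds if and only if $\nu$ charges no Carleson set;
\item[$(ii)$] a kernel solution exists if and only if the singular part of $\nu$ with respect to $\mu$ is carried by a countable union of Carleson sets;
\item[$(iii)$] both properties hold if and only if $\nu\ll\mu$.
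\end{itemize}
\end{cor}
\proof
Since $F_E=0$ on $E$, Carleson sets are $\mu$-null. As $\mu$ has full support, $O=\emptyset$. The kernels of zero cost are those of the form $r^x=N(x)\delta_x$, so the condition in Theorem \ref{thm:values}$(iii)$ means that $\nu|_{\Y\setminus C}\ll\mu$. All the assertions follow.
\endproof

\begin{rem}
Let $\mu$ be uniform on the unit circle, $p=2$ and $F(x,y)=(\log(4/|x-y|))^{-1/2}$. The Carleson sets are then the closed sets with $\int\log(4/\dist(x,E))\,\mu(dx)<\infty$, that is, the Beurling--Carleson sets. For singular $\nu$, the theorem of Korenblum and Roberts \cite{Kor81,Rob85} says that the singular inner function of $\nu$ is cyclic in the Bergman space if and only if $\nu$ charges none of these sets. So for this cost, duality is equivalent to cyclicity.
\end{rem}

In Euclidean space, the set $C$ is given by a pointwise test. On the circle, an integral version of the first half of the proof below is \cite[Theorem 3.6]{IN}. Let $Q_k(y)$ be the half-open dyadic cube of side $2^{-k}$ containing $y$.

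\begin{prop}\label{prop:test}
Let $\X=\Y=B\subset\R^d$, let $\mu$ be uniform, and let $F(x,y)=|x-y|^\beta$ with $\beta>0$. Put $s=\beta p'$ and
\[
W(y)=\sum_{k\geq0}\frac{2^{-k(d-s)}}{\nu(Q_k(y))}.
\]
Then $C=\{W<\infty\}$ up to a $\nu$-null set.
\end{prop}
\proof
Let $n_k(E)$ be the number of dyadic cubes of side $2^{-k}$ meeting a compact set $E\subset B$. The measure $\mu(\dist(\,\cdot\,,E)\leq2^{-k})$ is comparable to $2^{-kd}n_k(E)$, with constants depending only on $d$. Hence $E$ is a Carleson set if and only if $\sum_k2^{-k(d-s)}n_k(E)<\infty$. This sum bounds $\int_EW\,d\nu$, so $W<\infty$ almost everywhere on $C$.

Suppose that $A=\{W\leq M\}\setminus C$ has positive measure for some $M$. By martingale convergence, $\nu(A\cap Q_k(y))/\nu(Q_k(y))\to1$ for $\nu$ almost every $y\in A$. So there are $k_0$ and a compact set $E\subset A$ with $\nu(E)>0$ on which this ratio is at least $1/2$ for all $k\geq k_0$. Then
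\[
\sum_{k\geq k_0}2^{-k(d-s)}n_k(E)\leq2\int_AW\,d\nu<\infty.
\]
Thus $E$ is a Carleson set of positive measure disjoint from $C$, a contradiction.
\endproof

For example, suppose that the ball of radius $r\leq1$ about any point of the support of $\nu$ has $\nu$-measure comparable to $r^\delta$, with $\delta<d$. If $\delta<d-s$, there is a kernel solution and duality fails. If $\delta\geq d-s$, duality holds and there is no kernel solution.

\begin{rem}
The continuity of $c'_\infty$ cannot be removed from \emph{(C)}, even for jointly continuous costs. In the setting of Corollary \ref{cor:diagonal}, let
\[
c_1(x,m)=\sup_{a\geq0}\left\{\int\min(aF(x,y),1)\,m(dy)-k_pa^{p'}\right\}.
\]
This cost is convex in $m$. It is jointly continuous, because $a$ may be kept bounded when $|m|$ is bounded. Moreover $0\leq c_1\leq\min(c,|m|)$, so $\D_{c_1}=0$. If $\nu$ charges a Carleson set $E$, the choice $a=\lambda/F_E(x)$ with $0<\lambda\leq1$ gives
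\[
\I_{c_1}(\mu,\nu)\geq\lambda\nu(E)-k_p\lambda^{p'}\kappa(E),
\]
which is positive for small $\lambda$. The cost $c_1-|m|$ has the same gap. Its opposite is a production function which is continuous, nonnegative, concave and nondecreasing in $m$.
\end{rem}

\section{A criterion for duality on compact metric spaces}\label{sec:metric}
We now turn to general costs. The error made by moving mass in the first variable turns out to be bounded by a cost of the form \eqref{eq:power}, to which Lemma \ref{lem:zero} applies.

Fix a metric $\rho$ on $\X$, exponents $\alpha>0$ and $p>1$, and put $s=\alpha/(p-1)$. The $s$-Carleson sets of the Introduction are the Carleson sets of $F=\rho^{\alpha/p}$ on $\X\times\X$. We say that $c$ satisfies \eqref{eq:H} if it satisfies \eqref{eq:A} and if, for every $\ep>0$, there is $L_\ep$ such that
\begin{equation}\label{eq:H}\tag{H}
c(x,m)\leq c(z,m)+\ep\bigl(1+|m|+|c(z,m)|\bigr)+L_\ep\,\rho(x,z)^\alpha(1+|m|^p)
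\end{equation}
for all $x,z\in\X$ and $m\in\M(\Y)$. Then $c(\,\cdot\,,m)$ is both upper and lower semicontinuous, so Lemma \ref{lem:envelope} applies. For costs which are H\"older in $x$ the term in $\ep$ is not needed. It will allow us to reach exponents $\alpha>1$ in Section \ref{sec:euclid}.

\subsection{Approximation with a fixed second marginal}
\begin{defi}
A measure $\pi\in\PP(\X\times\Y)$ with second marginal $\nu$ is \emph{approximable} if there are $q_n\in\Q(\mu,\nu)$ such that $\mu\otimes q_n\to\pi$ and $I_c^\mu[q_n]\to\bar I_c^\mu[\pi]$.
\end{defi}
Assumption (Approx) of \cite{CGK} asks for this property for all couplings and all source measures. Here $\mu$ is fixed.

\begin{thm}\label{thm:approx}
Suppose that $c$ satisfies \eqref{eq:H}. If the first marginal of $\pi\in\PP(\X\times\Y)$ vanishes on all $s$-Carleson sets, then $\pi$ is approximable.
\end{thm}
\proof
Adding a multiple of $1+|m|$ to $c$ preserves \eqref{eq:H} and shifts $I_c^\mu$ and $\bar I_c^\mu$ by the same constant on probability measures. We may therefore assume $c\geq0$. Let $\nu$ be the second marginal of $\pi$. Write its first marginal as $N\mu+\sigma$ with $\sigma$ singular, and put $q^x=N(x)\pi^x$.

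\noindent\textbf{Step 1.} Fix $\ep>0$ and let $h(z)=(1+\ep)c'_\infty(z,\pi^z)+\ep$. We show that there is a constant $M_\ep$ such that, for all $x\in\X$ and $r\in\M(\X)$,
\begin{equation}\label{eq:key}
c\left(x,\int\pi^z\,r(dz)\right)\leq M_\ep+\int h\,dr+L_\ep\left(\int\rho(x,z)^{\alpha/p}\,r(dz)\right)^p.
\end{equation}
By convexity, $c(z,t\pi^z)\leq c(z,0)+tc'_\infty(z,\pi^z)$ for $t>0$. Since $c(\,\cdot\,,0)$ and $\rho$ are bounded, \eqref{eq:H} gives a constant $M_\ep\geq\max c(\,\cdot\,,0)$ with
\begin{equation}\label{eq:ray}
c(x,t\pi^z)\leq M_\ep+th(z)+L_\ep\rho(x,z)^\alpha t^p.
\end{equation}
We may assume $r\neq0$. For $\tau>0$ put $w(z)=\rho(x,z)^{\alpha/p}+\tau$ and $U=\int w\,dr$. The measure $\int\pi^z\,r(dz)$ is the average of the measures $(U/w(z))\pi^z$ with respect to the probability measure $wr/U$. Jensen's inequality, which holds by \eqref{eq:A}, and \eqref{eq:ray} bound the left side of \eqref{eq:key} by
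\[
\int\left(M_\ep+\frac{U}{w}h+L_\ep U^p\right)\frac{w}{U}\,dr=M_\ep+\int h\,dr+L_\ep U^p.
\]
Letting $\tau\to0$ proves \eqref{eq:key}.

\noindent\textbf{Step 2.} We spread out the singular part. By Lemma \ref{lem:zero}, applied on $\X\times\X$ to $F=\rho^{\alpha/p}$, there are $r_n\in\Q(\mu,\sigma)$ such that
\[
e_n=\int\left(\int\rho(x,z)^{\alpha/p}\,r_n^x(dz)\right)^p\mu(dx)\longrightarrow0.
\]
Put $m_n^x=\int\pi^z\,r_n^x(dz)$. Then $q+m_n\in\Q(\mu,\nu)$. Given $u\in\mathcal C(\X\times\Y)$ and $\tau>0$, uniform continuity gives $C_\tau$ with $|u(x,y)-u(z,y)|\leq\tau+C_\tau\rho(x,z)^{\alpha/p}$. Hence
\[
\left|\int u\,d\bigl(\mu\otimes(q+m_n)\bigr)-\int u\,d\pi\right|\leq\tau+C_\tau e_n^{1/p},
\]
and so $\mu\otimes(q+m_n)\to\pi$.

\noindent\textbf{Step 3.} We combine the two parts by convexity. For $0<\delta<1/2$, the kernel
\[
q_{n,\delta}^x=(1-2\delta)\,q^x+\delta\left(\frac{1-2\delta}{\delta}\,m_n^x\right)+\delta\,(2\nu)
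\]
belongs to $\Q(\mu,\nu)$. Since $c\geq0$, convexity and \eqref{eq:key} give
\[
I_c^\mu[q_{n,\delta}]\leq(1+\ep)\bar I_c^\mu[\pi]+\ep+\delta\left(M_\ep+\int c(x,2\nu)\,\mu(dx)\right)+L_\ep\delta^{1-p}e_n.
\]
Moreover $\mu\otimes q_{n,\delta}\to(1-2\delta)\pi+2\delta\,\mu\otimes\nu$ as $n\to\infty$. Take $\ep=1/k$, then $\delta_k$ small enough, and then $n_k$ large enough. This gives a sequence converging to $\pi$ whose costs have upper limit at most $\bar I_c^\mu[\pi]$. Their lower limit is at least $\bar I_c^\mu[\pi]$ by Proposition \ref{prop:lsc}.
\endproof

For $\alpha\leq1$, the condition on the first marginal cannot be weakened.
\begin{prop}\label{prop:necessary}
Let $0<\alpha\leq1$, $\Y=\X$ and
\[
c(x,m)=\int_0^\infty m\bigl(\{y:\rho(x,y)^\alpha>t\}\bigr)^p\,dt.
\]
This cost is jointly continuous, satisfies \eqref{eq:A}, and obeys $|c(x,m)-c(z,m)|\leq\rho(x,z)^\alpha|m|^p$. If $\eta\in\PP(\X)$ charges an $s$-Carleson set, then $\D_c(\mu,\eta)=0<\I_c(\mu,\eta)$, and the coupling $\eta(dx)\delta_x(dy)$ is not approximable.
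\end{prop}
\proof
Since $\rho^\alpha$ is a metric, shifting $t$ by $\rho(x,z)^\alpha$ gives the H\"older bound. If $m_n\to m$, the integrands converge for all but countably many $t$, so $c(x,m_n)\to c(x,m)$ by dominated convergence. Thus $c$ is jointly continuous. It is convex in $m$, and Lemma \ref{lem:A} gives \eqref{eq:A}.

We have $c(x,t\delta_x)=0$ for all $t\geq0$. Hence $K_cf=-\infty$ on the open set $\{f<0\}$, and only functions $f\geq0$ matter in \eqref{eq:dual}. For these, $K_cf=0$. Therefore $\D_c(\mu,\eta)=0$. The identity $c(x,t\delta_x)=0$ also shows that $\bar I_c^\mu$ vanishes at the diagonal coupling.

On the other hand, $c(x,m)\geq\dist(x,E)^\alpha m(E)^p$ for every nonempty compact set $E$. If $E$ is an $s$-Carleson set with $\eta(E)>0$, H\"older's inequality gives
\[
\I_c(\mu,\eta)\geq\eta(E)^p\left(\int\dist(x,E)^{-s}\,\mu(dx)\right)^{1-p}>0.
\]
Both conclusions follow.
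\endproof

\subsection{A necessary and sufficient condition on the source measure}
As in \cite{CGK}, let $\tilde I_c^\mu$ be the lower semicontinuous envelope on $\PP(\X\times\Y)$ of $I_c^\mu$, the latter being set to $+\infty$ when the first marginal is not absolutely continuous.

\begin{thm}\label{thm:criterion}
Let $0<\alpha\leq1$, $p>1$ and $s=\alpha/(p-1)$. The following are equivalent:
\begin{itemize}
\item[$(i)$] $\int\rho(x,z)^{-s}\,\mu(dx)=\infty$ for every $z\in\X$;
\item[$(ii)$] for every $\Y$ and every $c$ satisfying \eqref{eq:H}, every $\pi\in\PP(\X\times\Y)$ is approximable;
\item[$(iii)$] for every $\Y$ and every $c$ satisfying \eqref{eq:H}, $\bar I_c^\mu=\tilde I_c^\mu$ on $\PP(\X\times\Y)$;
\item[$(iv)$] for every $\Y$ and every $c$ satisfying \eqref{eq:H}, duality holds for every $\nu\in\PP(\Y)$.
\end{itemize}
Moreover, $(i)$ implies the other three assertions for every $\alpha>0$.
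\end{thm}
\proof
Under $(i)$ no singleton is an $s$-Carleson set, so only the empty set is one. Theorem \ref{thm:approx} then gives $(ii)$. Assertion $(ii)$ gives $\tilde I_c^\mu\leq\bar I_c^\mu$ and $\I_c\leq\overline{\I}_c$. It therefore implies $(iii)$, by Proposition \ref{prop:lsc}, and $(iv)$, by Lemma \ref{lem:envelope}. None of this uses $\alpha\leq1$.

Suppose that the integral in $(i)$ has a finite value $\kappa$ at some point $z$. Then $(iv)$ fails, by Proposition \ref{prop:necessary} with $\eta=(\delta_z+\mu)/2$. To see that $(iii)$ fails, let $\Y$ be a point and $c(x,m)=\rho(x,z)^\alpha|m|^p$. Since $\mu(\{z\})=0$, we have $\bar I_c^\mu[\delta_z]=0$. By H\"older's inequality, $I_c^\mu\geq\kappa^{1-p}$ on probability measures, and so $\tilde I_c^\mu[\delta_z]\geq\kappa^{1-p}$.
\endproof

\section{The critical exponent in Euclidean space}\label{sec:euclid}
In this section $\X=B$ is the closed unit ball of $\R^d$, $d\geq1$, and $\mu$ is the uniform probability measure on $B$. We state the threshold theorem, prove duality up to the threshold, and then construct the counterexamples.

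\subsection{Statement and duality up to the threshold}
For $u:\R^d\to\R$, let $[u]_\alpha$ be the $\alpha$-H\"older seminorm of $u$ if $0<\alpha\leq1$, and the $(\alpha-1)$-H\"older seminorm of $\nabla u$ if $1<\alpha\leq2$.
\begin{defi}
A function $c:\R^d\times\M(\Y)\to\R$ is of class $C^\alpha_p$ if its restriction to $B\times\M(\Y)$ satisfies \eqref{eq:A} and if there is $L$ such that, for all $x\in\R^d$ and $m\in\M(\Y)$,
\[
c(x,m)\geq-L(1+|m|)\qquad\text{and}\qquad[c(\,\cdot\,,m)]_\alpha\leq L(1+|m|^p).
\]
\end{defi}

\begin{thm}\label{thm:threshold}
Let $0<\alpha\leq2$ and $p>1$.
\begin{itemize}
\item[(a)] If $p\leq1+\alpha/d$, then $\I_c(\mu,\nu)=\D_c(\mu,\nu)$ for every compact metrizable $\Y$, every $\nu\in\PP(\Y)$ and every $c$ of class $C^\alpha_p$.
\item[(b)] If $p>1+\alpha/d$, there is a nonnegative, jointly continuous cost $c$ of class $C^\alpha_p$, with $\Y=B$, such that
\[
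\D_c(\mu,\mu)=0<\I_c(\mu,\mu).
\]
\item[(c)] If $d\geq3$, $\alpha=2$ and $p>1+2/d$, the cost in \emph{(b)} can be taken of the form
\[
c(x,m)=a_0(m)+a_1(m)\cdot x+a_2(m)|x|^2,
\]
with continuous coefficients satisfying $|a_i(m)|\leq L(1+|m|^p)$.
\end{itemize}
\end{thm}

\proof[Proof of Theorem \ref{thm:threshold}(a)]
Here $s=\alpha/(p-1)\geq d$, so $\int|x-z|^{-s}\mu(dx)=\infty$ for every $z\in B$. By Theorem \ref{thm:criterion}, it suffices to check \eqref{eq:H}. This is immediate if $\alpha\leq1$.

For $1<\alpha\leq2$ we use the argument behind Glaeser's inequality \cite{Gla63}. Let $u=c(\,\cdot\,,m)+L(1+|m|)\geq0$ and $v=x-z$. Taylor's formula gives
\begin{align*}
u(x)&\leq u(z)+\nabla u(z)\cdot v+[u]_\alpha|v|^\alpha,\\
0\leq u(z-v/\ep)&\leq u(z)-\ep^{-1}\nabla u(z)\cdot v+\ep^{-\alpha}[u]_\alpha|v|^\alpha.
\end{align*}
Multiplying the second line by $\ep$ and adding, we get
\[
u(x)\leq(1+\ep)u(z)+(1+\ep^{1-\alpha})[u]_\alpha|x-z|^\alpha.
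\]
As $\ep>0$ is arbitrary, this implies \eqref{eq:H}.
\endproof

\subsection{A gap between two uniform measures}
We will first build costs which have a gap as soon as the target has an atom at the origin. The next lemma then makes the target uniform.

Fix a compact nowhere dense set $S\subset[0,1]$ of positive length which contains $0$. Define a continuous map $T:B\to B$ by
\[
T(y)=\dist(|y|,S)\frac{y}{|y|},\qquad T(0)=0.
\]

\begin{lem}\label{lem:uniform}
Let $c_0:B\times\M(B)\to[0,\infty)$ be jointly continuous and convex in its second variable. Suppose that
\begin{itemize}
\item[$(i)$] $c_0(x,t\delta_x)=0$ for all $x\in B$ and $t\geq0$;
\item[$(ii)$] $\I_{c_0}(\mu,\nu)>0$ for every $\nu\in\PP(B)$ with $\nu(\{0\})>0$.
\end{itemize}
Then $c(x,m)=c_0(x,T_\#m)$ is jointly continuous, satisfies \eqref{eq:A}, and $\D_c(\mu,\mu)=0<\I_c(\mu,\mu)$.
\end{lem}
\proof
The map $m\mapsto T_\#m$ is linear and continuous, so Lemma \ref{lem:A} applies to $c$. Pushing kernels forward by $T$ gives $\I_c(\mu,\mu)\geq\I_{c_0}(\mu,T_\#\mu)$. This is positive, because $T_\#\mu(\{0\})=\mu(\{y:|y|\in S\})>0$.

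Every nonempty relatively open set $V\subset B$ contains a set $\{t\omega:t\in I,\ \omega\in\Omega\}$, where $\Omega$ is a nonempty open subset of the unit sphere and $I$ is an open interval on which $\dist(\,\cdot\,,S)$ is positive and has constant slope $\pm1$. Hence $T(V)$ has nonempty interior.

Let $f\in\mathcal C(B)$ and $V=\{f<0\}$. Testing with $t\delta_y$, $y\in V$, and using $(i)$ gives $K_cf=-\infty$ on $T(V)$. So only functions $f\geq0$ matter in \eqref{eq:dual}. For these, $K_cf=0$, and therefore $\D_c(\mu,\mu)=0$.
\endproof
Since $|T_\#m|=|m|$, the cost $c$ inherits from $c_0$ the bounds required in Theorem \ref{thm:threshold}.

Both constructions use the same cutoffs. Let $\varphi:\R^d\to[0,1]$ be smooth, supported in $\{1/4\leq|x|\leq2\}$ and equal to $1$ on $\{1/2\leq|x|\leq1\}$. Let $\chi(y)=\max(1-4|y|,0)$, so that $\varphi\chi=0$. For $j\geq0$ put
\[
\theta_j(m)=\int\chi(2^jy)\,m(dy),\qquad\text{so that}\qquad m(\{0\})\leq\theta_j(m)\leq|m|.
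\]
Note that
\begin{equation}\label{eq:scale}
\text{for every $x\in B\setminus\{0\}$ there is $j\geq0$ with }\varphi(2^jx)=1\text{ and }2^{-j}\geq|x|.
\end{equation}

\proof[Proof of Theorem \ref{thm:threshold}(b)]
Choose $\gamma$ with $\alpha<\gamma<d(p-1)$ and define
\[
c_0(x,m)=\sum_{j\geq0}2^{-j\gamma}\varphi(2^jx)\,\theta_j(m)^p.
\]
This function is nonnegative, jointly continuous and convex in $m$. Since $[\varphi(2^j\,\cdot\,)]_\alpha=2^{j\alpha}[\varphi]_\alpha$ and $\gamma>\alpha$, it satisfies $[c_0(\,\cdot\,,m)]_\alpha\leq L|m|^p$ for some $L$. It vanishes at $(x,t\delta_x)$ because $\varphi\chi=0$.

By \eqref{eq:scale}, $c_0(x,m)\geq|x|^\gamma m(\{0\})^p$ for $x\in B$. H\"older's inequality then gives
\[
\I_{c_0}(\mu,\nu)\geq\nu(\{0\})^p\left(\int|x|^{-\gamma/(p-1)}\,\mu(dx)\right)^{1-p}.
\]
The integral is finite because $\gamma/(p-1)<d$. Lemma \ref{lem:uniform} concludes the proof.
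\endproof

\subsection{A cost which is quadratic in the first variable}
To obtain a polynomial in $x$, we evaluate the cutoffs at the barycenter of $m$ instead of at $x$. For $P\in\PP(B)$ and $x\in\R^d$, put
\[
b(P)=\int y\,P(dy),\qquad w_j(P)=2^{-j}\varphi(2^jb(P))\,\theta_j(P),\qquad h_x(P)=|x-b(P)|^2+\ep\sum_{j\geq0}w_j(P)^2.
\]
The last sum is not convex in $P$. The following lemma, proved in the Appendix, shows that the first term compensates for this when $p<2$.

\begin{lem}\label{lem:convex}
Let $1<p<2$. There is $\ep\in(0,1]$ such that $h_x^{1/p}$ is convex on $\PP(B)$ for every $x\in\R^d$.
\end{lem}

\proof[Proof of Theorem \ref{thm:threshold}(c)]
Since $d\geq3$, we may lower $p$ and assume that $1+2/d<p<2$. With $\ep$ as in Lemma \ref{lem:convex}, define
\[
c_0(x,m)=|m|^p\,h_x(m/|m|),\qquad c_0(x,0)=0.
\]
The function $c_0(x,\,\cdot\,)^{1/p}$ is the positively $1$-homogeneous extension of $h_x^{1/p}$. It is therefore convex, and so is its $p$-th power. The series defining $h_x$ converges uniformly. Hence $c_0$ has the form required in (c), with continuous coefficients bounded by a multiple of $|m|^p$.

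If $P=\delta_x$, then $b(P)=x$ and all the $w_j(P)$ vanish. So $c_0(x,t\delta_x)=0$.

It remains to check condition $(ii)$ of Lemma \ref{lem:uniform}. By \eqref{eq:scale}, applied to $b(P)$,
\[
h_x(P)\geq|x-b(P)|^2+\ep P(\{0\})^2|b(P)|^2\geq\frac{\ep}{2}P(\{0\})^2|x|^2.
\]
Let $\nu\in\PP(B)$ with $a=\nu(\{0\})>0$, and let $q\in\Q(\mu,\nu)$. Put $N(x)=|q^x|$ and $A=\{x:q^x(\{0\})>aN(x)/2\}$. The integral of $q^x(\{0\})$ over $B\setminus A$ is at most $a/2$, so $\int_AN\,d\mu\geq a/2$. By H\"older's inequality,
\[
I_{c_0}^\mu[q]\geq\frac{\ep a^2}{8}\int_A|x|^2N(x)^p\,\mu(dx)\geq\frac{\ep a^2}{8}\left(\frac a2\right)^p\left(\int|x|^{-2/(p-1)}\,\mu(dx)\right)^{1-p}.
\]
The last integral is finite because $2/(p-1)<d$. Lemma \ref{lem:uniform} concludes the proof.
\endproof

For $d=1,2$ we do not know whether bounds on more than two derivatives in $x$ raise the threshold.

\begin{rem}
If a Dirac target is allowed, there is a simpler polynomial example. For $d\geq3$, the cost $c(x,m)=|\int(x-y)\,m(dy)|^2$ on $B\times\M(B)$ has $\I_c(\mu,\delta_0)=(d-2)/d$ and $\D_c(\mu,\delta_0)=0$, by the argument given in the Introduction. Identify $\Y$ with $B\times\{1\}\subset\R^{d+1}$. This cost is then conical in the sense of \cite{CGK}, and \cite[Theorem 5.1]{CGK} gives a dual formula over lower semicontinuous sublinear potentials $\psi$, which may take the value $+\infty$. That formula cannot be restricted to finite sublinear functions on $\R^{d+1}$. Indeed such a function is continuous, and by Jensen's inequality its conical transform is at most $K_c(\psi|_\Y)$. Its dual value is therefore at most $0$.
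\end{rem}

\appendix
\section{Proofs of two technical lemmas}

\subsection{Proof of Lemma \ref{lem:A}}
Fix $(x_0,m_0)\in\X\times\M(\Y)$ and $\ep>0$. By the Fenchel--Moreau theorem, $c(x_0,\,\cdot\,)$ has a continuous affine minorant which is within $\ep$ of it at $m_0$. Subtracting $\ep(1+|m|)$ gives a function $\ell(m)=a+\int b\,dm$, with $b\in\mathcal C(\Y)$, such that $u_x=c(x,\,\cdot\,)-\ell$ satisfies
\[
u_{x_0}(m)\geq\ep(1+|m|)\quad\text{for all }m,\qquad u_{x_0}(m_0)\leq\ep(2+|m_0|).
\]
Choose $R>0$ with $\ep(1+R)>u_{x_0}(0)$. The set $\{|m|\leq R\}$ is compact. So for $x$ in a neighborhood $V$ of $x_0$, we have $u_x>0$ on $\{|m|\leq R\}$ and $u_x>u_x(0)$ on $\{|m|=R\}$. By convexity along rays, $u_x>0$ on all of $\M(\Y)$ for $x\in V$.

Let $\psi:\X\to[0,1]$ be continuous and supported in $V$, with $\psi(x_0)=1$. Since $c\geq0$, we have $\psi(x)\ell(m)\leq c(x,m)$ everywhere. Thus $c$ is the supremum of its minorants of the form allowed in \eqref{eq:A}. These minorants are continuous on the second countable space $\X\times\M(\Y)$, so a countable subfamily has the same supremum. \qed

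\subsection{Proof of Lemma \ref{lem:convex}}
Fix $x$ and a segment $P_t=(1-t)P_0+tP_1$ in $\PP(B)$. We regard $b$, $\theta_j$ and $w_j$ as functions of $t$. The functions $b$ and $\theta_j$ are affine, and $0\leq\theta_j\leq1$. Convexity is preserved under pointwise limits, so it suffices to treat the smooth positive function
\[
h=\tau+|x-b|^2+\ep\sum_{j\leq n}w_j^2,\qquad\tau>0,\ n\geq0,
\]
with $\ep$ depending only on $p$ and $\varphi$. Below, all sums run over $j\leq n$, and $C_1,C_2,C_3$ depend only on $\varphi$.

Put $G=|b'|^2+\ep\sum(w_j')^2$. Differentiation and the Cauchy--Schwarz inequality give
\[
(h')^2\leq4hG,\qquad h''=2G+2\ep\sum w_jw_j''.
\]
Write $w_j=u_j\theta_j$, with $u_j=2^{-j}\varphi(2^jb)$. Then $w_j''=u_j''\theta_j+2u_j'\theta_j'$ and $u_j\theta_j'=w_j'-u_j'\theta_j$. This allows us to eliminate $\theta_j'$:
\[
w_jw_j''=\theta_j^2u_ju_j''-2\theta_j^2(u_j')^2+2\theta_ju_j'w_j'.
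\]
For each $t$, at most four indices $j$ are such that $2^jb$ lies in the support of $\varphi$. The powers of $2^j$ cancel in $u_j'$ and in $u_ju_j''$. Hence
\[
\sum|u_ju_j''|+\sum(u_j')^2\leq C_1|b'|^2.
\]
For $\ep\leq1$ it follows that
\[
2\ep\left|\sum w_jw_j''\right|\leq C_2\left(\ep|b'|^2+\ep|b'|\Bigl(\sum(w_j')^2\Bigr)^{1/2}\right)\leq C_3\sqrt\ep\,G.
\]
The second derivative of $h^{1/p}$ has the sign of
\[
hh''-\left(1-\frac1p\right)(h')^2\geq hG\left(\frac4p-2-C_3\sqrt\ep\right).
\]
Since $p<2$, the right side is nonnegative for $\ep$ small enough. \qed

\end{document}
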